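# WHEN ONE RANDOM VECTOR DECIDES THE CONCAVITY OF THE CERTAINTY EQUIVALENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The certainty equivalent of a stochastic linear objective $c^tx$ is known to be concave in $x$ for all random vectors $c$ exactly when the utility is affine or has concave risk tolerance. For strictly increasing concave utilities on a half-line $(a,\infty)$, we determine all integrable vectors $c$ for which concavity with this one vector already forces the condition. Some payoff $c^tx$ must be a nonzero constant, and the nonnegative payoffs must satisfy an explicit tail condition. No differentiability of the utility is assumed. Sufficient conditions are also given for other intervals.

## KEY WORDS

Stochastic Linear Programming, Certainty Equivalent, Risk Tolerance, Quasi-Arithmetic Means

## 1. INTRODUCTION

Let $c$ be the random objective vector of a linear program, and let $u$ be the utility function of the decision maker. Evaluating the payoff $c^tx$ by its certainty equivalent leads to the problem

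$$\text{(CE-P)}\qquad \sup\{V(x)\triangleq u^{-1}Eu(c^tx):\ Ax\le b\},$$

where any sign constraints are included among the rows of $A$. Convex duality applies to (CE-P) when $V$ is concave. Ben-Tal and Teboulle ([1, Theorem 2.1], [2]) showed, for twice differentiable concave $u$, that $V$ is concave *for every random vector* $c$ if and only if the risk tolerance $-u'/u''$ is concave. They call such a function a CRT-utility.

In the language of quasi-arithmetic means, the criterion goes back to Hardy, Littlewood and Pólya [6, §3.16, Theorem 106]. See Toda [16] for this connection and a recent application. Páles and Pasteczka proved it for $C^2$ functions [11], then for continuous ones [12], and finally for all strictly increasing ones [13, Corollary 3.5]. It is also known that two-point lotteries with one fixed pair of probabilities suffice (Chudziak, Głazowska, Jarczyk and Jarczyk [3]; see also [13]).

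In these results, concavity is assumed on *all* payoffs over the underlying probability space. A given program offers much less: its vector $c$ is fixed, and only the payoffs $c^tx$ are available. The question studied here is which single vectors $c$ can replace the words "for every random vector". We call such vectors *decisive*. For integrable $c$ we prove the following.

(i) For strictly increasing concave utilities on a half-line $(a,\infty)$, which is the domain of the logarithmic and power utilities, the decisive vectors are completely characterized (Theorem 2.1). A riskless payoff is necessary, but it is not sufficient. For example, a riskless asset together with a Pareto asset of index $\alpha>1$ is decisive exactly when $\alpha\ge2$.

(ii) On any open interval, a nonzero riskless payoff and one bounded nonconstant payoff suffice, even if $u$ is only assumed strictly increasing (Theorem 3.1). The two-point criteria above are the case where the second payoff takes two values.

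(iii) For strictly increasing concave utilities on the whole line, a nonzero riskless payoff and any nonconstant payoff of finite expected utility suffice. So does one explicit three-point vector which has no nonzero riskless payoff (Theorem 5.1).

The conditions in (ii) and (iii) are sufficient conditions. We do not classify the decisive vectors on intervals unbounded below.

The starting point is Pratt's expansion of the premium for a small risk [14]. For very smooth $u$ and a bounded risk, it gives (ii) by a direct computation. Differentiation at riskless points was used in a similar way by Losonczi and Páles [9] for means generated by a fixed measure. The contribution here is to carry out the limit without derivatives, and to determine exactly when the tail of the risk prevents the conclusion.

The main theorem is stated in Section 2, and its two directions are proved in Sections 3 and 4. Section 5 treats the whole line. A consequence for the dual of (CE-P) is given in Section 6.

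## 2. CONCAVITY FOR A SINGLE RANDOM VECTOR

Throughout, $I$ is a nonempty open interval and $c$ is a random vector in $R^n$ with $E|c|<\infty$. Let $\mathcal U(I)$ be the class of strictly increasing concave functions $u:I\to R$. The space of *payoffs* is

$$L\triangleq\{c^tx:\ x\in R^n\},$$

where almost surely equal variables are identified. A payoff $X$ is *admissible* if $X\in I$ a.s. and $E|u(X)|<\infty$. Its certainty equivalent is $C(X)\triangleq u^{-1}Eu(X)$.

The set $D$ of those $x$ for which $c^tx$ is admissible is convex, because $u$ is monotone. The statement that $V(x)=C(c^tx)$ is concave always refers to $D$. We write $s\wedge t=\min(s,t)$, $t_+=\max(t,0)$ and $E[X;B]=E(X1_B)$.

A function $u\in\mathcal U(I)$ is a *CRT-utility* if it is affine, or if it is of class $C^2$ with $u''<0$ and its risk tolerance $\tau\triangleq-u'/u''$ is concave. The vector $c$ is *decisive on $I$* if, for every $u\in\mathcal U(I)$,

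$$V\text{ is concave}\iff u\text{ is a CRT-utility}.$$

For $0<p<1$ define, with the convention $\inf\emptyset=+\infty$,

$$\kappa_p\triangleq\inf\left\{\frac{E[X^p;\,X>1]}{\operatorname{Var}(X\wedge1)}:\ X\in L,\ X\ge0,\ \operatorname{Var}(X\wedge1)>0\right\}.\tag{2.1}$$

**Theorem 2.1.** *Let $I=(a,\infty)$ with $a\in R$. An integrable random vector $c$ is decisive on $I$ if and only if both of the following conditions hold:*

(R) *the constant $1$ belongs to $L$;*

(T) *$\kappa_p=0$ for every $p\in(0,1)$.*

*If either condition fails, there is a $C^2$ utility on $I$, with $u'>0$ and $u''<0$, for which $V$ is concave although the risk tolerance is not concave.*

The proof occupies Sections 3 and 4. We first show what the conditions mean in familiar cases. As in [1], $c$ is *non-degenerate* if $c^tx$ is nonconstant for every $x\ne0$.

**Corollary 2.1.** *Let $I=(a,\infty)$ with $a\in R$.*

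(i) *If $L$ contains $1$ and a nonconstant variable which is bounded below and has finite variance, then $c$ is decisive.*

(ii) *Let $c=(1,Z)$, where $\Pr(Z>t)=(1+t)^{-\alpha}$ for $t\ge0$ and $\alpha>1$. Then $c$ is decisive if and only if $\alpha\ge2$.*

(iii) *A non-degenerate vector is never decisive.*

**Proof:** For $Z\ge0$ and $X=Z/K$, the quotient in (2.1) equals

$$\frac{K^{2-p}E[Z^p;\,Z>K]}{\operatorname{Var}(Z\wedge K)}.\tag{2.2}$$

In (i) we may shift the given variable $Z$ so that $Z\ge0$. As $K\to\infty$, the numerator is at most $E[Z^2;Z>K]\to0$, and the denominator tends to $\operatorname{Var}Z>0$. This proves (i), and also (ii) for $\alpha>2$. For $\alpha=2$ the numerator stays bounded and the denominator tends to infinity.

Let $1<\alpha<2$. The payoffs occurring in (2.1) are $X=m+sZ$ with $0\le m<1$ and $s>0$. Put $K=(1-m)/s$, so that $s\le1/K$. Since $(1+t)^{-\alpha}\le(K/t)^\alpha(1+K)^{-\alpha}$ for $0<t\le K$,

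$$\operatorname{Var}(X\wedge1)\le\frac{E(Z\wedge K)^2}{K^2}=\frac2{K^2}\int_0^K\frac{t\,dt}{(1+t)^{\alpha}}\le\frac{2}{2-\alpha}\Pr(X>1).$$

Hence $\kappa_p\ge(2-\alpha)/2>0$. In (iii), condition (R) fails. □

**Remark 2.1.** For $p=0$, (2.2) is the type of quotient that appears in Lévy's criterion for partial attraction to the normal law [8]. Condition (T) asks that, at some scales, the tail be negligible relative to the variance of the central part.

The concavity of $V$ for CRT-utilities is classical. We need it in the following form, whose proof is the argument of [6, §3.16].

**Lemma 2.1.** *Let $u\in\mathcal U(I)$ be of class $C^2$ with $u''<0$. Define $g$ on $u(I)$ by $g(u(t))=-u'(t)^2/u''(t)$.*

(i) *$g$ is concave if and only if $\tau$ is concave.*

(ii) *$V$ is concave provided that*

$$Eg(S)\le g(ES)\quad\text{whenever }S=u(X)\text{ with }X\in L\text{ admissible}.\tag{2.3}$$

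**Proof:** (i) We have $g(u(t))=u'(t)\tau(t)$. Thus $g$ has a finite right derivative at $u(t)$ exactly when $\tau$ has one at $t$, and then $g'_+(u(t))=\tau'_+(t)-1$. A continuous function on an open interval is concave exactly when it has a finite nonincreasing right derivative.

(ii) Let $X_0,X_1$ be admissible. Put $Y=X_1-X_0$, $X_\theta=X_0+\theta Y$ and $\psi(\theta)=Eu(X_\theta)$. By dominated convergence, $\psi$ is continuous on $[0,1]$.

For $\theta$ in a compact subinterval of $(0,1)$, concavity places $u'(X_\theta)Y$ between two fixed integrable difference quotients. Hence $\psi'(\theta)=E[u'(X_\theta)Y]$. By Tonelli's theorem, $\psi'$ is locally absolutely continuous and $\psi''(\theta)=E[u''(X_\theta)Y^2]$ a.e.

The inverse $\varphi=u^{-1}$ satisfies $\varphi''>0$ and $\varphi'=g\varphi''$. So $(\varphi\circ\psi)'$ is locally absolutely continuous, and

$$(\varphi\circ\psi)''=\varphi''(\psi)\,[\psi'^2+g(\psi)\psi'']\quad\text{a.e.}\tag{2.4}$$

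The Cauchy–Schwarz inequality and (2.3) give $\psi'^2\le Eg(u(X_\theta))\,(-\psi'')\le-g(\psi)\psi''$. Thus $\varphi\circ\psi$ is concave. □

By Lemma 2.1 and Jensen's inequality, every CRT-utility makes $V$ concave for every $c$ (the affine case is trivial). Only the converse implication is at issue below.

## 3. SMALL RISKS: SUFFICIENCY OF THE CONDITIONS

The first lemma recovers the Arrow–Pratt indicator as a limit of convex functions. The existence of $u''$ is part of its conclusion.

**Lemma 3.1.** *Let $u\in\mathcal U(I)$ and $\Omega=I\times(0,1)$. Let $W_k$ be random variables with $0\le W_k\le\varepsilon_k\to0$ and $v_k\triangleq\operatorname{Var}W_k>0$. Let $F_k$ be functions which, on each compact rectangle in $\Omega$, are defined, $I$-valued and concave for all large $k$, and satisfy uniformly on that rectangle*

$$u(F_k(m,s))=Eu(m+sW_k)+o(v_k).\tag{3.1}$$

*Then $u$ is a CRT-utility.*

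**Proof:** Put $\mu_k=EW_k$ and

$$G_k(m,s)=\frac{u(m+s\mu_k)-Eu(m+sW_k)}{v_k},\qquad \Pi_k(m,s)=\frac{m+s\mu_k-F_k(m,s)}{v_k}.$$

On each compact rectangle, for large $k$, we have $G_k\ge0$ and $\Pi_k$ is convex.

(i) *The weak limit of $G_k$.* Let $\chi\in C_c^\infty(\Omega)$. A translation in $m$ gives

$$\iint G_k\chi=\frac1{v_k}\iint u(m)\,[\chi(m-s\mu_k,s)-E\chi(m-sW_k,s)]\,dm\,ds .$$

Expand $\chi(\cdot,s)$ about $m-s\mu_k$. The linear term has mean zero, and $E|W_k-\mu_k|^3\le\varepsilon_kv_k$. Therefore

$$\iint G_k\chi\ \longrightarrow\ -\frac12\iint s^2u(m)\,\chi_{mm}(m,s)\,dm\,ds.\tag{3.2}$$

Since $G_k\ge0$, it follows that the $G_k$ are bounded in $L^1$ on each compact rectangle.

(ii) *Compactness of $\Pi_k$.* By (3.1) and the continuity of $u^{-1}$, we have $F_k(m,s)\to m$ locally uniformly. Let $\ell_k(m,s)$ be the slope of the chord of $u$ between $F_k(m,s)$ and $m+s\mu_k$. If these points coincide, take the right derivative there.

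Since $u$ is concave and strictly increasing, on each compact rectangle the $\ell_k$ eventually lie between two positive constants. Moreover $\ell_k(m,s)\to u'(m)$ whenever $u'(m)$ exists, which holds for all but countably many $m$. By (3.1),

$$\ell_k\Pi_k=G_k+o(1)\quad\text{locally uniformly}.\tag{3.3}$$

So the convex functions $\Pi_k$ are locally bounded in $L^1$. The $L^1$ norm of a convex function on a ball controls its supremum norm and its Lipschitz constant on the concentric ball of half the radius [5, §6.3]. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a finite convex function $\Pi$ on $\Omega$.

(iii) *Regularity of $u$.* From (3.2), (3.3) and dominated convergence,

$$\iint u'(m)\Pi(m,s)\chi(m,s)=-\frac12\iint s^2u(m)\chi_{mm}(m,s).\tag{3.4}$$

Take $\chi(m,s)=\chi_1(m)\chi_2(s)$, with $\chi_2$ fixed so that $\int s^2\chi_2(s)\,ds=2$. Then $u''=-ru'$ in the sense of distributions, where $r(m)=\int\Pi(m,s)\chi_2(s)\,ds$ is continuous. The right side is locally bounded, so $u\in C^1$. The right side is then continuous, so $u\in C^2$. Now $r=-u''/u'\ge0$, and (3.4) gives

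$$\Pi(m,s)=\tfrac12s^2r(m).$$

(iv) *Concavity of the risk tolerance.* By homogeneity in $s$, the function $s^2r(m)$ is convex on $I\times(0,\infty)$. For $m=\lambda m_1+(1-\lambda)m_2$ with $0<\lambda<1$, this means

$$r(m)\,(\lambda s_1+(1-\lambda)s_2)^2\le\lambda r(m_1)s_1^2+(1-\lambda)r(m_2)s_2^2\qquad(s_1,s_2>0).$$

If $r(m_1)=0$ for some $m_1$, let $s_1\to\infty$. Since $I$ is open, we get $r\equiv0$, and $u$ is affine. Otherwise take $s_i=1/r(m_i)=\tau(m_i)$, which gives $\tau(m)\ge\lambda\tau(m_1)+(1-\lambda)\tau(m_2)$. □

For bounded risks, even the continuity and concavity of $u$ can be deduced. In the next theorem, as in [13], $u^{-1}$ denotes the nondecreasing left inverse of $u$, defined on the convex hull of $u(I)$.

**Theorem 3.1.** *Let $I$ be any open interval and let $u:I\to R$ be strictly increasing. Suppose that $L$ contains $1$ and a bounded nonconstant variable $Z$. Then $V$ is concave if and only if $u$ is a CRT-utility.*

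**Proof:** Let $V$ be concave. We may assume $0\le Z\le1$. The function $F(m,s)=C(m+sZ)$ is concave on the open convex set $\{(m,s):m\in I,\ m+s\in I\}$, and $F(m,0)=m$. A supergradient at a point $(m_0,0)$ therefore has the form $(1,\gamma)$, and $F(m,s)\le m+\gamma s$ on the whole set. Consequently

$$Eu(m+sZ)\le u(m+\gamma s)$$

whenever $m+\gamma s\in I$ is a continuity point of $u$.

Let $w$ be the convolution of $u$ with a smooth probability density of small compact support. Then $w'>0$. Since $u$ has only countably many discontinuities, $Ew(m+sZ)\le w(m+\gamma s)$ for small $|s|$, with equality at $s=0$. Comparison of first derivatives at $s=0$ gives $\gamma=EZ$. Comparison of second derivatives then gives $w''(m)\operatorname{Var}Z\le0$.

Thus $u''\le0$ in the sense of distributions, so $u$ agrees a.e. with a concave function. Being monotone, it agrees with that function everywhere. Now apply Lemma 3.1 with $W_k=Z/k$ and $F_k(m,s)=F(m,s/k)$. □

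**Remark 3.1.** The criterion of [1] follows within the class of non-degenerate vectors, in each dimension $n\ge2$. Let $u\in\mathcal U(I)$ and let $\xi$ be one bounded non-degenerate vector. Suppose that $V$ is concave for the translates $c=(\xi_1+j,\xi_2,\dots,\xi_n)$, $j=1,2,\dots$. Since $(\xi_1+j)/j\to1$ uniformly, $C(m+s\xi_2)$ is concave on the set where $m+s\xi_2$ stays in a compact subset of $I$. This is all that the preceding proof uses.

For unbounded risks we must control the growth of $u$. The concavity of $V$ supplies this control.

**Lemma 3.2.** *Let $I=(a,\infty)$ and $u\in\mathcal U(I)$. Let $Z$ be integrable and nonconstant, with essential infimum $0$. Suppose that $F(m,s)=C(m+sZ)$ is concave on $I\times[0,\infty)$. Then either $u$ is affine, or $u(t)=O(t^p)$ as $t\to\infty$ for some $p\in(0,1)$.*

**Proof:** After translating the argument and the values of $u$ and rescaling $Z$, we may assume that $0\in I$, $u(0)=0$ and $EZ=2$.

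Suppose that for some integer $j\ge3$ we have $u(jt)\le(j-1)u(t)$ for all $t\ge j$. Iteration then gives $u(t)=O(t^p)$ with $p=\log(j-1)/\log j$.

Otherwise, for each $j\ge3$ there is $t_j\ge j$ with $u(jt_j)>(j-1)u(t_j)$. By concavity, $u(yt_j)\ge(1-1/j)\,y\,u(t_j)$ for $0\le y\le j$. Hence

$$Eu(t_jZ)\ge e_ju(t_j),\qquad e_j\triangleq(1-1/j)E(Z\wedge j)\to2 .$$

For large $j$ we have $e_j\ge1$, so $u(e_jt_j)\le e_ju(t_j)$. Therefore $F(0,t_j)\ge e_jt_j$.

Fix $m\in I$ and $s>0$, and put $\lambda=s/t_j$. For large $j$ we have $\lambda<1$ and $m/(1-\lambda)\in I$, so

$$F(m,s)\ge(1-\lambda)F\Big(\frac m{1-\lambda},0\Big)+\lambda F(0,t_j)\ge m+se_j .$$

In the limit, $Eu(m+sZ)\ge u(m+2s)$, which is the equality case of Jensen's inequality. So $u$ coincides with a supporting line at $m+2s$ on the support of $m+sZ$. This support contains $m$, and hence $u$ is affine on $[m,m+2s]$. Since $m$ and $s$ are arbitrary, $u$ is affine. □

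**Proof of Theorem 2.1 (sufficiency):** Assume (R) and (T). Let $u\in\mathcal U(I)$ be non-affine, and let $V$ be concave. If $Z\in L$ is nonnegative, then $m+sZ$ is an admissible payoff for all $m\in I$ and $s\ge0$.

By (T), $L$ contains a nonnegative nonconstant variable, and by (R) we may subtract its essential infimum. Lemma 3.2 gives $u(t)=O(t^p)$ for some $p\in(0,1)$. Since $u$ is concave and locally Lipschitz, for each $m_0\in I$ there is a constant $K$ with

$$u(t+y)-u(t)\le u(m_0+y)-u(m_0)\le Ky^p\qquad(t\ge m_0,\ y\ge0).\tag{3.5}$$

For this $p$, choose nonnegative $Z_k\in L$ with

$$q_k\triangleq\frac{E[Z_k^p;Z_k>1]}{\operatorname{Var}(Z_k\wedge1)}\to0 .$$

Put

$$\varepsilon_k=(q_k+1/k)^{1/2},\qquad W_k=\varepsilon_k(Z_k\wedge1),\qquad F_k(m,s)=C(m+s\varepsilon_kZ_k).$$

Each $F_k$ is concave on $I\times(0,1)$. For $m\ge m_0$ and $0<s<1$, (3.5) gives

$$0\le u(F_k(m,s))-Eu(m+sW_k)\le K\varepsilon_k^pE[Z_k^p;Z_k>1]=K\varepsilon_k^{p-2}q_k\operatorname{Var}W_k\le K\varepsilon_k^p\operatorname{Var}W_k .$$

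Thus (3.1) holds, and $u$ is a CRT-utility by Lemma 3.1. □

## 4. UNDETECTED UTILITIES: NECESSITY OF THE CONDITIONS

In this section $I=(a,\infty)$. We construct utilities for which the function $g$ of Lemma 2.1 is not concave, and yet (2.3) holds.

Given $\beta,\eta,\lambda>0$ and $0\le z_1<z_2\le z_1+1$, define for $z\ge0$

$$g(z)=\beta(1+z)+z\wedge z_1+z\wedge z_2+\eta\int_{z_1}^{z_2}(z-t)_+\,dt,\tag{4.1}$$

$$\varphi(z)=a+\lambda\int_0^z\exp\Big(\int_0^y\frac{dt}{g(t)}\Big)dy.\tag{4.2}$$

The function $\varphi$ maps $(0,\infty)$ onto $I$, and $\varphi'/\varphi''=g$. So $u=\varphi^{-1}$ is a $C^2$ utility with $u'>0$ and $u''<0$, and $g$ is the function associated with it in Lemma 2.1. Since $g$ is strictly convex on $(z_1,z_2)$, this $u$ is not a CRT-utility.

For a random variable $S$, let $\tilde S=\max(z_1,S\wedge z_2)$ be its projection on $[z_1,z_2]$.

**Lemma 4.1.** *Let $u$ be given by (4.1)–(4.2) with $\eta=1/(1+M)$, where $M>0$. Suppose that*

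$$\operatorname{Var}\tilde S\le M\,E|S-\tilde S|\tag{4.3}$$

*whenever $S=u(X)$ with $X\in L$ admissible. Then $V$ is concave.*

**Proof:** For such an $S$ put

$$N(t)=E(S-t)_+-(ES-t)_+=\min\{E(S-t)_+,\ E(t-S)_+\}.$$

This nonnegative function equals $E(t-S)_+$ for $t\le ES$, and $E(S-t)_+$ for $t\ge ES$. Let $\Sigma=N(z_1)+N(z_2)$. From (4.1),

$$g(ES)-Eg(S)=\Sigma-\eta\int_{z_1}^{z_2}N(t)\,dt.\tag{4.4}$$

If $ES\notin(z_1,z_2)$, then $N$ is monotone on $[z_1,z_2]$, and the integral is at most $\Sigma$.

If $ES\in(z_1,z_2)$, then $\Sigma=E|S-\tilde S|$. Let $\tilde N$ be the function formed in the same way from $\tilde S$. The formula with the minimum shows that $N\le\tilde N+\Sigma$. Also $\int_{z_1}^{z_2}\tilde N=\frac12\operatorname{Var}\tilde S$, because $\int_{z_1}^{z_2}(z-t)_+dt=\frac12(z-z_1)^2$ for $z\in[z_1,z_2]$. By (4.3), the integral in (4.4) is at most $(1+M)\Sigma$.

In both cases (4.4) is nonnegative, and Lemma 2.1(ii) applies. □

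**Proof of Theorem 2.1 (necessity):** It suffices to choose the parameters so that Lemma 4.1 applies.

(i) *Suppose that (R) fails.* Fix $m_0\in I$ with $m_0\ne0$. The constant $m_0$ is not in $L$. Being finite dimensional, $L$ is closed under convergence in probability. Hence there is $\gamma\in(0,1)$ with

$$\Pr(|X-m_0|>\gamma)\ge\gamma\qquad\text{for all }X\in L.$$

Choose $0<\delta\le\frac12$ with $2\delta e^2(m_0-a)\le\gamma$, and set

$$\beta=1,\qquad z_1=1-\delta,\qquad z_2=1+\delta,\qquad M=1/\gamma,\qquad\eta=1/(1+M).$$

These choices determine $g$. Choose $\lambda$ so that $\varphi(1)=m_0$. Then $\lambda\le m_0-a$. Since $g\ge1$, we have $\varphi'\le e^2(m_0-a)$ on $[0,2]$.

Let $X$ be admissible and $S=u(X)$. Then $|S-1|\le2\delta$ implies $|X-m_0|\le\gamma$. So $\Pr(|S-1|>2\delta)\ge\gamma$, and $E|S-\tilde S|\ge\delta\gamma$. Since $\operatorname{Var}\tilde S\le\delta^2\le\delta$, inequality (4.3) holds.

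(ii) *Suppose that (R) holds and (T) fails.* There are $p\in(0,1)$ and $\kappa\in(0,\infty)$ such that

$$\kappa\operatorname{Var}(Y\wedge1)\le E[Y^p;Y>1]\qquad\text{for all nonnegative }Y\in L.\tag{4.5}$$

Put $\delta=(2^p-1)/2$, and set

$$\lambda=1,\qquad\beta=\frac p{1-p},\qquad z_1=0,\qquad z_2=\delta,\qquad M=\frac1{\kappa\delta},\qquad\eta=\frac1{1+M}.$$

Since $g(z)\ge\beta(1+z)$, we have $1\le\varphi'(z)\le(1+z)^{1/p-1}$. In particular $\varphi(z)-a\le(1+z)^{1/p}-1$. Hence $w(y)\triangleq u(a+y)$ is $1$-Lipschitz, and

$$w(y)\ge(1+y)^p-1\ge2\delta y^p\qquad(y\ge1).\tag{4.6}$$

The last step uses the fact that $(1+t)^p-t^p$ decreases in $t=1/y$.

Let $X$ be admissible and $S=u(X)$. By (R), $Y=X-a$ is a positive element of $L$, and $S=w(Y)$. By (4.6), $\tilde S=w(Y\wedge1)\wedge\delta$, which is a $1$-Lipschitz function of $Y\wedge1$. Also by (4.6), $S-\tilde S\ge\delta Y^p$ on the event $\{Y>1\}$. Together with (4.5) this gives

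$$\operatorname{Var}\tilde S\le\operatorname{Var}(Y\wedge1)\le\frac1\kappa E[Y^p;Y>1]\le\frac1{\kappa\delta}E|S-\tilde S|,$$

which is (4.3). □

Both cases rest on the same mechanism. Every payoff places enough mass outside the interval where $g$ is convex for the concave kinks of $g$ to compensate.

The following example shows that on $(0,\infty)$ even all scalar random variables together do not force the CRT condition. Thus the restriction $n\ge2$ in Remark 3.1 is needed.

**Example 4.1.** Let $I=(0,\infty)$ and $w=\sqrt t/(1+\sqrt t)$. Let $u$ be an increasing function with $-tu''(t)/u'(t)=w^4/4$. Then $\tau(t)=4(1+\sqrt t)^4/t$ tends to infinity as $t\downarrow0$, so $\tau$ is not concave.

Define positive functions by $f_1(u(t))=tu'(t)$ and $f_2(u(t))=-t^2u''(t)$. Then $f_1^2=gf_2$, and

$$f_1'(u(t))=1-\frac{w^4}4,\qquad f_2'(u(t))=\frac{3w^4-2w^5}4-\frac{w^8}{16}.$$

On $0<w<1$ the first expression decreases and the second increases. So $f_1$ is concave and $f_2$ is convex.

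For scalar $c$, put $S=u(cx)$ and $\psi(x)=ES$. Note that $0\notin D$. For a.e. $x\in D$, Jensen's inequality gives

$$(x\psi')^2=(Ef_1(S))^2\le f_1(\psi)^2=g(\psi)f_2(\psi)\le g(\psi)Ef_2(S)=-x^2g(\psi)\psi''.$$

By (2.4), $V$ is concave for every integrable scalar $c$.

## 5. UTILITIES ON THE WHOLE LINE

A positive concave function on $R$ is constant. So the CRT-utilities on $R$ are, up to increasing affine transformations, $u(t)=t$ and $u(t)=-e^{-t/\tau}$ with a constant $\tau>0$. The next result shows that the obstructions of Section 4 depend on the domain.

**Theorem 5.1.** *Let $u\in\mathcal U(R)$, and suppose that one of the following holds:*

(i) *$L$ contains $1$ and an admissible nonconstant variable $Z$;*

(ii) *$c$ is the non-degenerate vector taking the values $(1,0)$, $(0,1)$, $(1,1)$ with probabilities $\frac12,\frac13,\frac16$.*

*Then $V$ is concave if and only if $u$ is affine or exponential.*

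The proof of (i) reduces the question to translation invariance. When assumed for all lotteries, this property characterizes these utilities by a theorem of Nagumo [10]. Here it is available for one risk only, and we use Deny's theorem ([4]; see also [7]) in the following form.

*Let $\nu$ be a probability measure on $R$ whose support generates a dense subgroup. Let $h\ge0$ be locally integrable, with $h(m)=\int h(m+y)\,\nu(dy)$ a.e. Then $h(m)=K_1+K_2e^{\gamma m}$ a.e., where $K_1,K_2\ge0$ and $\gamma$ is the nonzero solution of $\int e^{\gamma y}\nu(dy)=1$. The second term is absent if there is no such solution.*

**Proof of Theorem 5.1:** Assume that $V$ is concave.

(i) For $m\in R$ and $0<s<1$, the payoff $m+sZ$ is a convex combination of $Z$ and the constant $m/(1-s)$. It is therefore admissible, and $C(m+sZ)\ge m+sC(Z)$. So $m\mapsto C(m+sZ)-m$ is concave and bounded below on $R$, and hence equal to a constant $f(s)$.

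Let $\nu$ be the average of the laws of $sZ-f(s)$ for $s=1/2$ and $s=1/\sqrt2$. Then

$$\int u(m+y)\,\nu(dy)=u(m)\qquad(m\in R).\tag{5.1}$$

If $d\ne0$ is a difference of two points in the support of $Z$, the group generated by the support of $\nu$ contains $d/2$ and $d/\sqrt2$. It is therefore dense.

Taking increments in (5.1) and using Tonelli's theorem, we see that $h=u'_+$ satisfies the equation in Deny's theorem. If the exponential term is absent, $u$ is affine. Otherwise $u(m)=K_1m+(K_2/\gamma)e^{\gamma m}+\text{const}$, and (5.1) gives $K_1\int y\,\nu(dy)=0$. By the strict Jensen inequality, $\gamma\int y\,\nu(dy)<0$. Hence $K_1=0$, and $u$ is exponential.

(ii) Here $D=R^2$ and

$$u(V(x))=\tfrac12u(x_1)+\tfrac13u(x_2)+\tfrac16u(x_1+x_2).\tag{5.2}$$

Suppose first that $u$ is bounded above, and normalize it so that $u(R)=(-\infty,0)$. Letting $x_2\to\infty$ or $x_1\to\infty$ shows that $u^{-1}(u(t)/j)$ is concave in $t$ for $j=2,3$. This function is at least $t$ on all of $R$, so it equals $t+d_j$ for a constant $d_j$.

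Thus $\psi(y)=u^{-1}(-e^{-y})$ satisfies $\psi(y+\log j)=\psi(y)+d_j$. Both ratios $d_j/\log j$ equal $\tau\triangleq\lim_{y\to\infty}\psi(y)/y$. The continuous function $\psi(y)-\tau y$ has the incommensurable periods $\log2$ and $\log3$, so it is constant. Hence $u$ is exponential.

Suppose now that $u$ is unbounded above. Let $\alpha\in[0,\infty)$ and $\beta\in(0,\infty]$ be the limits of $u'_+$ at $+\infty$ and $-\infty$. Since $V$ is concave and $|V(x)|\le|x_1|+|x_2|$, its slopes in $x_1$ are at most $1$. Writing $v=V(t,x_2)$, we get from (5.2)

$$\tfrac12[u(t+1)-u(t)]\le u(V(t+1,x_2))-u(v)\le u(v+1)-u(v).$$

Let $x_2\to\infty$, so that $v\to\infty$, and then let $t\to-\infty$. This gives $\beta\le2\alpha$, and so $0<\alpha\le\beta<\infty$.

Put $u_0(t)=\min(\alpha t,\beta t)$. As $\lambda\to\infty$, we have $u(\lambda t)/\lambda\to u_0(t)$ and $u^{-1}(\lambda t)/\lambda\to u_0^{-1}(t)$ locally uniformly. So $u_0^{-1}Eu_0(c^tx)=\lim V(\lambda x)/\lambda$ is concave. On the segment $x=(-y,1)$, $0\le y\le1$,

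$$Eu_0(c^tx)=-\frac{\beta y}2+\frac\alpha3+\frac{\alpha(1-y)}6 .$$

This is affine in $y$, positive at $y=0$ and negative at $y=1$. Hence $u_0^{-1}$ is concave near $0$, which forces $\alpha=\beta$. Thus $u$ is affine. □

Part (i) covers, for example, a riskless asset together with one normally distributed asset of finite expected utility. By part (ii), for utilities on $R$ the criterion of [1] can be tested on a single vector which satisfies the standing assumptions of that paper.

## 6. THE DUAL PROBLEM

Following [1], we associate with (CE-P), taken over $x\in D$, the $u$-penalty and the dual problem

$$P_u(y)\triangleq\sup_{x\in D}\{V(x)-y^tAx\},\qquad\text{(CE-D)}\quad\inf_{y\ge0}\{b^ty+P_u(y)\}.$$

Say that the pair $(u,c)$ has *exact duality* if the optimal values of (CE-P) and (CE-D) agree for every $(A,b)$ such that $Ax<b$ for some $x\in D$.

**Proposition 6.1.** *Let $I=(a,\infty)$ with $a\in R$. If $c$ satisfies (R) and (T), then for $u\in\mathcal U(I)$ the pair $(u,c)$ has exact duality if and only if $u$ is a CRT-utility. If (R) or (T) fails, then $(u,c)$ has exact duality for some $u\in\mathcal U(I)$ which is not a CRT-utility.*

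**Proof:** By Theorem 2.1, it suffices to show that exact duality is equivalent to the concavity of $V$. If $V$ is concave, exact duality is the Lagrangian duality theorem under Slater's condition [15, §28].

Conversely, assume exact duality. Let $x^0=\theta x^1+(1-\theta)x^2$ with $x^1,x^2\in D$ and $0<\theta<1$. Let $Ax\le b$ describe the cube $\|x-x^0\|_\infty\le\varepsilon$. For every $y\ge0$,

$$b^ty+P_u(y)\ge\theta V(x^1)+(1-\theta)V(x^2)+y^t(b-Ax^0)\ge\theta V(x^1)+(1-\theta)V(x^2).$$

So the supremum of $V$ over the part of $D$ in the cube is at least $\theta V(x^1)+(1-\theta)V(x^2)$.

The function $V$ is upper semicontinuous on $D$. This follows from Fatou's lemma applied to $(\ell-u)(c^tx)$, where $\ell$ is an affine majorant of $u$. Letting $\varepsilon\downarrow0$ gives $V(x^0)\ge\theta V(x^1)+(1-\theta)V(x^2)$. □
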